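# Justifying Multiply Sectioned Bayesian Networks by the Amount of Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agents that each observe part of an uncertain domain and need posteriors given the evidence of all. Xiang and Lesser derived multiply sectioned Bayesian networks (MSBNs) for this task from commitments on message content, agent organization and graphical structure. Is the framework still necessary when agents may send anything to anyone?

We show that a bound on the amount of communication forces it. Let the prior be strictly positive, let evidence be an arbitrary likelihood over each subdomain, and let messages be point-to-point real numbers computed by differentiable rules. For any tree on the agents, exact inference needs at least as many numbers as one exchange of beliefs over shared variables along that tree. This count is attainable if and only if the prior is that of an MSBN with this hypertree.

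We also quantify the cost of violating the MSBN restrictions. Fix a DAG and the subdomains, and give each variable $q$ states. In the worst case, even randomized approximate inference over the links between overlapping subdomains needs $\Omega(q^\delta)$ bits per separator configuration on some link. The exponent $\delta$ is tight, is computable in polynomial time, and vanishes exactly for MSBN structures.

(**Keywords:** multiagent inference, communication complexity, agent organization, junction tree, Bayesian network)

## 1 Introduction

Suppose that the variables of an uncertain domain are divided among agents into overlapping subdomains. Every agent gathers evidence on its own subdomain and wants its belief to reflect what the others have found. How much must the agents send? Which domains allow them to send little?

MSBNs [15] give an economical method. Agents sit on a hypertree, their interfaces are d-sepsets, and one table over shared variables crosses each hyperlink in each direction. Xiang and Lesser [13, Theorem 19] argued that five *basic commitments* (BCs) entail an MSBN or an equivalent, and developed the argument further in [14]. Their commitments require messages to be beliefs over shared variables, express a preference among organizations, and require knowledge to be structured by DAGs.

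Several questions remain. Could other kinds of messages, or a loopy organization, match the cost of an MSBN without its restrictions? Could they be cheaper? Could a particular prior escape an argument that holds only in general? Would approximation help?

The contributions are three. First, for every strictly positive prior and all differentiable exact protocols, we show that a single count of messages is *equivalent* to representability as an MSBN (Theorem 8). The hypertree, the interface condition and the existence of a DAG are all conclusions. The same theorem shows that propagation in such an MSBN sends exactly the minimum number of reals. Second, suppose all variables have equally many states and each family of a given DAG lies in a subdomain. We construct an MSBN on enlarged subdomains whose communication is within a factor two of every differentiable exact protocol, and within a logarithmic factor of every randomized approximate one (Theorem 16). Third, for any fixed DAG and subdomains, we find the exact exponent of the overhead that the original links must bear as the number of states grows (Theorem 17). Throughout, an agent's evidence may be any likelihood over its subdomain.

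Section 2 reviews MSBNs and Section 3 states our commitments. Sections 4 to 7 derive the characterization. Section 8 treats systems that fail it. Longer proofs are in the Appendix.

## 2 Overview of MSBNs

Let $\mathcal N$ be a set of $m$ variables, each with finitely many and at least two states. There are $n\ge2$ agents $A_i$ whose *subdomains* $N_i$ cover $\mathcal N$. The *communication graph* links $i$ and $j$ when their *separator* $N_i\cap N_j$ is nonempty. As in [13], we assume that it is connected.

A tree on the agents is a *junction tree* if, for each variable, the agents containing it form a subtree. Its separators are nonempty, since an empty one would disconnect the communication graph. The *family* of a node $x$ in a DAG consists of $x$ and its parents $\pi(x)$.

**Definition 1** *An MSBN with subdomains $N_i$, hypertree $\tau$ and joint probability distribution (jpd) $P$ consists of a junction tree $\tau$ and a connected DAG over $\mathcal N$, such that every family lies in some subdomain and $P=\prod_x P(x|\pi(x))$.*

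Every MSBN in the sense of [13] has these properties (Definition 3 and Theorem 12 there). Conversely, give the table of $x$ and all arcs into $x$ to one agent containing its family. The parents of each shared node then lie in a single subnet, so all interfaces are d-sepsets. Adding agents outward from a root of $\tau$ satisfies local covering.

Inference proceeds by *propagation* [11]. Agent $A_i$ multiplies its tables, its evidence and the messages from its neighbors other than $A_j$. It sums out $N_i\setminus N_j$ and sends the result to $A_j$. After an inward and an outward pass, each agent multiplies its tables, evidence and incoming messages, and normalizes to obtain its posterior.

Write $d(X)$ for the number of configurations of $X$ minus one. A normalized table over $X$ is specified by $d(X)$ numbers, so propagation sends

$$B(\tau)=2\sum_{ij\in\tau}d(N_i\cap N_j)$$

real numbers. We use this notation for any tree on any set of agents, whether or not it is a junction tree.

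## 3 On protocols and their cost

The evidence of $A_i$ is a positive likelihood $\exp\theta_i(N_i)$, where the real vector $\theta_i$ is known only to $A_i$. It models the reading of a private sensor with a private table, like the observed variable in the three-agent example of [13]. Sensors are not counted in $\mathcal N$. The posterior is

$$P_\theta\;\propto\;P\cdot\exp\sum_i\theta_i(N_i).$$

**Definition 2** *A protocol is a fixed finite sequence of transmissions, each carrying one symbol from one agent to one other agent. Each symbol that an agent sends, and its final output, is a function of its evidence and the symbols it has received. These functions may depend on $P$ and on all subdomains.*

*The protocol is smooth and exact if its symbols are real numbers and the following holds for all $\theta$ in some nonempty open set $\Theta$: the functions are differentiable at the arguments that occur, and each $A_i$ outputs $P_\theta(N_i)$.*

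Any two agents may communicate, in any number of rounds. Differentiability, as in Abelson's model [1], prevents packing many numbers into the digits of one. Since $\Theta$ may be small, our lower bounds also apply to a branching program that follows one differentiable branch on some open set.

We make two commitments in place of the five in [13].

**BC 1** *The jpd is strictly positive, and agents obtain their posteriors by a smooth exact protocol.*

**BC 2** *The protocol sends at most $B(\tau)$ numbers in total, for some tree $\tau$ on the agents.*

The tree in BC 2 only sets a budget. It says nothing about where messages go or what they mean. Thus [13] restricts the content of messages and leaves their number free, while we do the opposite. Once content is free, some budget is needed, or agents could relay all their evidence.

## 4 On counting messages

Ranks of derivative matrices are a classical source of communication lower bounds [1, 8]. Applied to one cut at a time, however, such arguments can lose a factor near two (compare the cut-set bounds for sums in [16]). We need an exact count that includes the traffic on both sides of a cut as well as the traffic across it.

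In a *linear protocol*, each agent has a real input vector and all functions are linear. The outputs are then obtained from the inputs by a matrix $H$. For sets of agents $R$ and $C$, let $H[R,C]$ be the submatrix for the outputs of $R$ and the inputs of $C$. Put

$$c(C)=\operatorname{rank}H[\text{all},C],\qquad r(R)=\operatorname{rank}H[R,\text{all}].$$

The proof of the following inequality is in the Appendix.

**Lemma 3** *Let a linear protocol have $M$ transmissions. For every partition of the agents into $S$ and $T$, one of which may be empty,*

$$M\ge\Big(\sum_i c(i)-c(S)-c(T)\Big)+\Big(\sum_i r(i)-r(S)-r(T)\Big)+\operatorname{rank}H[T,S]+\operatorname{rank}H[S,T].$$

To apply it, regard functions of $\mathcal N$ as equal when they differ by a constant. Let $U(X)$ be the subspace of functions of $X$, which has dimension $d(X)$. For a set $C$ of agents, define

$$U_C=\sum_{i\in C}U(N_i),\qquad e(C)=\sum_{i\in C}d(N_i)-\dim U_C .$$

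Let $H_\theta$ be the covariance matrix, under $P_\theta$, of the indicators $1[N_i=a]$, over all agents $i$ and configurations $a$.

**Proposition 4** *Under BC 1, a protocol with $M$ transmissions satisfies, for every $\theta\in\Theta$ and every partition $S,T$,*

$$M\ge 2\big(e(S)+e(T)+\operatorname{rank}H_\theta[S,T]\big).$$

Proof: Replace each function of the protocol by its derivative at the arguments arising from $\theta$. By the chain rule, this gives a linear protocol with $M$ transmissions whose matrix is the Jacobian of the outputs. That Jacobian is $H_\theta$, because

$$\frac{\partial P_\theta(N_i=a)}{\partial\theta_j(b)}=P_\theta(N_i=a,N_j=b)-P_\theta(N_i=a)P_\theta(N_j=b).$$

As $P_\theta$ is strictly positive, covariance is an inner product on functions modulo constants. So $H_\theta$ is a Gram matrix. It is symmetric, and $c(C)=r(C)=\dim U_C$ for every $C$. Now apply Lemma 3. □

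## 5 On hypertree organization

Take three binary variables and the subdomains $\{x,y\}$, $\{x,z\}$, $\{y,z\}$, which form the loop studied in [13]. Each $U(N_i)$ has dimension 3 and their sum has dimension 6. Proposition 4 with $T$ empty gives $M\ge6$, while every tree has $B(\tau)=4$. So BC 1 and BC 2 cannot both hold, whatever the prior.

Lemma 5 shows that such a gap appears precisely when the tree is not a junction tree. Its proof adapts the count behind the maximum spanning tree characterization of junction trees (see [5]).

**Lemma 5** *For a tree $\sigma$ on a nonempty set $C$ of agents, $2e(C)\ge B(\sigma)$. Equality holds iff $\sigma$ is a junction tree for the subdomains in $C$.*

Proof: Choose a reference state for each variable. Consider the indicators $\chi=1[X=a]$ where $X$ is nonempty and $a$ uses no reference state. Those with $X\subseteq Y$ form a basis of $U(Y)$. For each $\chi$, let $C_\chi=\{i\in C: X\subseteq N_i\}$. Counting basis elements gives

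$$e(C)=\sum_{\chi:\,C_\chi\ne\emptyset}(|C_\chi|-1),\qquad \frac{B(\sigma)}2=\sum_\chi\#\{\text{links of }\sigma\text{ inside }C_\chi\}.$$

A nonempty $C_\chi$ contains at most $|C_\chi|-1$ links, with equality iff it is a subtree. Equality for all single-variable $\chi$ is the junction tree property. Conversely, that property makes every nonempty $C_\chi$ an intersection of subtrees, and hence a subtree. □

Proposition 4 with $T$ empty and Lemma 5 together give the following.

**Proposition 6** *Under BC 1, $M\ge B(\tau)$ for every tree $\tau$ on the agents. If $M=B(\tau)$, then $\tau$ is a junction tree.*

## 6 On interface between subdomains

Proposition 6 constrains the subdomains but not the prior. We now show that the same budget leaves no room for dependence that bypasses a separator.

**Proposition 7** *Under BC 1, suppose $M=B(\tau)$. Let a link of $\tau$ have separator $Z$, and let $X$ and $Y$ be the variables outside $Z$ on its two sides. Then $X$ and $Y$ are independent given $Z$ under $P$.*

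Proof: By Proposition 6, $\tau$ is a junction tree, so $X,Y,Z$ partition $\mathcal N$. Deleting the link leaves junction trees on two sets $S$ and $T$. Lemma 5 gives $B(\tau)=2(e(S)+e(T)+d(Z))$. Hence, by Proposition 4,

$$\operatorname{rank}H_\theta[S,T]\le d(Z)\tag{1}$$

on $\Theta$. The minors of $H_\theta$ are real analytic in $\theta$, so those that vanish on $\Theta$ vanish everywhere. Thus (1) holds for all $\theta$.

Take $x\in X$ and $y\in Y$. Let $f$ indicate a state of $x$ and $g$ a state of $y$, and let $b$ list a basis of $U(Z)$. The functions $b,f$ lie in $U_S$ and the functions $b,g$ lie in $U_T$. By (1), the matrix

$$\begin{pmatrix}\operatorname{Cov}_\theta(b,b)&\operatorname{Cov}_\theta(b,g)\\ \operatorname{Cov}_\theta(f,b)&\operatorname{Cov}_\theta(f,g)\end{pmatrix}$$

is singular. Its upper left block is invertible, so the Schur complement is zero. Orthogonal projection onto $U(Z)$ is conditional expectation given $Z$, so this reads

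$$0=\operatorname{Cov}_\theta(f,g)-\operatorname{Cov}_\theta\big(E_\theta[f|Z],E_\theta[g|Z]\big)=\sum_zP_\theta(z)\operatorname{Cov}_\theta(f,g\,|\,z).\tag{2}$$

Fix a configuration $\omega$ of $\mathcal N\setminus\{x,y\}$. For each variable in this set, let one agent containing it add $t$ to its log-likelihood wherever that variable agrees with $\omega$. Starting from $\theta=0$ and letting $t\to\infty$, we get $P_\theta\to P(\cdot|\omega)$. In (2), the terms whose $z$ disagrees with $\omega$ tend to zero, and the remaining term tends to $\operatorname{Cov}_P(f,g|\omega)$. Therefore $x$ and $y$ are independent under $P$ given all other variables.

It follows that the change in $\log P$ caused by changing $x$ does not depend on $y$. This holds for all $x\in X$ and $y\in Y$. Changing variables one at a time, we see that $\log P(X,Y,Z)-\log P(X^0,Y,Z)$ does not depend on $Y$, for a fixed configuration $X^0$. So $P$ is a function of $(X,Z)$ times a function of $(Y,Z)$. □

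## 7 On belief assignment

It remains to build the DAG and its tables. Doing so completes the characterization.

**Theorem 8** *Let $P$ be a strictly positive jpd and $\tau$ any tree on the agents. Every smooth exact protocol sends at least $B(\tau)$ numbers. One that sends exactly $B(\tau)$ exists iff $P$ is the jpd of an MSBN with the given subdomains and hypertree $\tau$.*

*Hence, for strictly positive $P$, BC 1 and BC 2 can be met iff the system can be represented as an MSBN on the given subdomains. In that case no smooth exact protocol sends fewer numbers than propagation.*

Proof: The lower bound is Proposition 6. In an MSBN with positive jpd, propagation with normalized messages is smooth and exact, and sends $B(\tau)$ numbers.

Conversely, suppose $B(\tau)$ is attained. Then $\tau$ is a junction tree. Root it and order the agents so that each follows its parent. Let $Z_i$ be the separator between $i$ and its parent, with $Z_i$ empty at the root. The variables of $N_i\setminus Z_i$ occur in no earlier subdomain, and all earlier agents lie on the parent's side of the link. The chain rule and Proposition 7 give

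$$P=\prod_iP(N_i\setminus Z_i\,|\,Z_i).$$

Order each set $N_i\setminus Z_i$. Give each of its variables, as parents, $Z_i$ and its predecessors in this set. The result is a DAG whose families lie in subdomains, and $P$ factorizes according to it. It is connected because $Z_i$ is nonempty except at the root. □

## 8 On systems that are not MSBNs

Theorem 8 shows that other systems exceed the budget. It does not say by how much, or whether approximation removes the excess. In this section a connected DAG $D$ over $\mathcal N$ is given, priors factorize according to $D$, and every variable has $q\ge2$ states. The system is *covered* if every family lies in a subdomain. We assume neither this nor a junction tree unless stated.

**Definition 9** *The scopes are the $n$ subdomains, kept distinct even if equal as sets, and the families contained in no subdomain. For a set $F$ of scopes, $\partial F$ is the set of variables that occur both in a scope of $F$ and in a scope outside $F$. For $i\ne j$:*

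- *$\kappa_{ij}$ is the minimum of $|\partial F|$ over sets $F$ that contain $N_i$ but not $N_j$;*
- *$\beta_{ij}$ is the largest $t$ such that some path from $i$ to $j$ in the communication graph has all separators of size at least $t$.*

*The deficiency of the system is $\delta=\max_{i\ne j}(\kappa_{ij}-\beta_{ij})$.*

Every path from $i$ to $j$ has a link leaving $F$, and the separator of this link lies in $\partial F$. Hence $\kappa_{ij}\ge\beta_{ij}\ge1$. The first number is a minimum cut in a hypergraph and the second a bottleneck path value, so $\delta$ is computable in polynomial time.

For the loop of Section 5 with the DAG $y\leftarrow x\to z$, we have $\kappa_{ij}=2$ and $\beta_{ij}=1$. The same values arise for $y\to x\leftarrow z$ with the two subdomains $\{x,y\}$ and $\{x,z\}$, whose interface is not a d-sepset. Both systems have $\delta=1$.

### 8.1 Completion to an MSBN

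Any system becomes an MSBN if its subdomains are enlarged enough. Lemma 10, derived from the cut trees of Gomory and Hu [4], says that separators of size $\kappa_{ij}$ suffice. Its proof and that of Proposition 11 are in the Appendix.

**Lemma 10** *One can find in polynomial time sets $N_i^*\supseteq N_i$ and a junction tree $\tau^*$ for them, such that every family lies in some $N_i^*$ and $|N_i^*\cap N_j^*|=\kappa_{ij}$ for every link $ij$ of $\tau^*$.*

**Proposition 11** *$\delta=0$ iff the system is covered and has a junction tree, that is, iff $D$ and the subdomains form the structure of an MSBN.*

We call the MSBN of Lemma 10 the *completion*. Propagation in it sends $B^*=2\sum_{ij\in\tau^*}(q^{\kappa_{ij}}-1)$ reals.

To count bits, fix $L\ge4m\log_2q+14$. Call a prior and evidence *admissible* if all table entries and likelihood values lie in $[2^{-L},1]$. We ask very little of a protocol, which strengthens the lower bounds.

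**Definition 12** *An approximate protocol transmits bits and may use shared randomness. Its sequence of senders and receivers is the same for all priors, although its functions may depend on the prior. For every admissible prior and evidence, every $i$, every $x\in N_i$ and every state $a$, agent $A_i$ must estimate $P_\theta(x=a)$ to within $1/3$ with probability at least $2/3$.*

**Lemma 13** *There is $w=O(\log((m+n)L))$ such that the completion has a deterministic approximate protocol sending $2wq^{\kappa_{ij}}$ bits over each link $ij$ of $\tau^*$, and nothing else.*

Proof: Propagate unnormalized messages, rounding the natural logarithm of each entry to the nearest multiple of $1/(4n)$. An agent's final table depends on $n-1$ rounded messages, each used once, through sums and products of positive numbers. Its entries are therefore correct to within a factor $e^{1/8}$, and to within $e^{1/4}$ after normalization. This suffices, as $e^{1/4}-1<1/3$. Exact message entries lie between $2^{-L(m+n)}$ and $q^m$, so a rounded logarithm takes one of $O(n(m+n)L)$ values. □

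### 8.2 Lower bounds

Lemma 14 says that suitable evidence makes $\kappa_{ij}$ variables of $A_j$ nearly perfect copies of $\kappa_{ij}$ variables of $A_i$. Values are copied along disjoint paths, a device used for tensor networks by Cui et al. [2]. The proof is in the Appendix. Put $s=q$ if the system is covered. Otherwise put $s=q-1$ and assume $q\ge3$.

**Lemma 14** *Let $i\ne j$ and $k=\kappa_{ij}$. There are lists $(x_1,\dots,x_k)$ in $N_i$ and $(y_1,\dots,y_k)$ in $N_j$, and for each $a\in\{0,\dots,s-1\}^k$ a configuration $\omega_a$ of $\mathcal N$ in which both lists read $a$, with the following property.*

*For every $\eta\in(0,1)$ there are tables with entries in $[\eta/q,1]$ and likelihoods with values in $[\eta,1]$ such that the weight $q^mP\exp\sum_l\theta_l$ is 1 on each $\omega_a$ and at most $q^m\eta$ on every other configuration. If the system is covered, $P$ is uniform.*

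We combine this with the lower bound for set disjointness [6, 10]. There is an absolute constant $c_0>0$ such that two parties with shared randomness, each holding a subset of a $K$-element set, must exchange at least $2c_0K$ bits for one of them to decide with probability $2/3$ whether the subsets intersect.

**Lemma 15** *If $i\in S$ and $j\notin S$, every approximate protocol sends at least $c_0s^{\kappa_{ij}}$ bits between $S$ and its complement.*

Proof: Apply Lemma 14 with $\eta=q^{-2m}/100$. Let $I=\{a:a_1\ne0\}$, so that $|I|\ge s^k/2$. One party holds $I_1\subseteq I$ and simulates $S$. The other holds $I_2\subseteq I$ and simulates the remaining agents.

The first party multiplies the likelihood of $A_i$ by 1 where the $x$-list reads an element of $I_1$, by $1/10$ where it reads the zero vector, and by $\eta$ elsewhere. The second multiplies the likelihood of $A_j$ by 1 where the $y$-list reads an element of $I_2$ or the zero vector, and by $\eta$ elsewhere. All values remain at least $\eta^2\ge2^{-L}$, so the instance is admissible.

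Now $\omega_0$ has weight $0.1$, each $\omega_a$ with $a\in I_1\cap I_2$ has weight 1, and all other configurations together weigh at most $q^{2m}\eta=0.01$. If the sets are disjoint, then $P_\theta(y_1=0)\ge0.1/0.11>0.9$. Otherwise $P_\theta(y_1=0)\le0.11/1.11<0.1$. Comparing the estimate of $A_j$ with $1/2$ decides disjointness, using only the bits that cross the cut. □

For covered systems, the completion is therefore close to optimal, even with binary variables and however many loops there are.

**Theorem 16** *Let the system be covered, with $q\ge2$ states per variable.*

*(a) For every strictly positive prior that factorizes according to $D$, every smooth exact protocol sends at least $B^*/2$ reals. The completion sends $B^*$.*

*(b) Every approximate protocol sends at least $c_0B^*/4$ bits. The completion sends at most $2wB^*$.*

*(c) For a nonempty proper set $S$ of agents, let $\kappa(S)=\max_{i\in S,\,j\notin S}\kappa_{ij}$. Every approximate protocol sends at least $c_0q^{\kappa(S)}$ bits across this cut. The completion sends at most $2nwq^{\kappa(S)}$, for all $S$ at once.*

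Proof: Root $\tau^*$. Let $j$ be a non-root agent with parent $i$, and put $K=q^{\kappa_{ij}}$.

(a) The prior is a product of positive functions of subdomains, so evidence can cancel it. The posteriors of Lemma 14 are thus of the form $P_\theta$ for this prior too. As $\eta\to0$, they tend to the uniform distribution on the $K$ configurations $\omega_a$. The covariance matrix between the indicators of readings of the $y$-list and of the $x$-list tends to $\mathrm{Id}/K-\mathbf 1\mathbf 1^{\mathsf T}/K^2$, which has rank $K-1$.

So some minor of $H_\theta[j,i]$ of order $K-1$ is not identically zero. Being analytic, it is nonzero somewhere in $\Theta$. The output of $A_j$ depends on $\theta_i$ only through the numbers that $A_j$ receives, so by the chain rule it receives at least $K-1$. Summing over $j$ gives $B^*/2$.

(b) By Lemma 15, $A_j$ sends or receives at least $c_0K$ bits. The sum of these bounds is at least $c_0B^*/2$, and it counts each bit at most twice. The upper bound follows from Lemma 13 and $K\le2(K-1)$.

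(c) Apply Lemma 15 to a pair attaining $\kappa(S)$. For the upper bound, apply Lemma 13: fewer than $n$ links of $\tau^*$ cross the cut, and each has a separator of size at most $\kappa(S)$. □

### 8.3 The price of violating the restrictions

Suppose finally that agents may use only the links of the original communication graph. Define the *overhead* $\rho$ as the least number such that some approximate protocol sends at most $\rho\,q^{|N_i\cap N_j|}$ bits over each link $ij$. A scheme that exchanges separator tables for $t$ rounds with $u$ bits per entry uses $2tu$ bits per separator configuration. If it is to meet Definition 12, it needs $2tu\ge\rho$.

**Theorem 17** *If the system is covered or $q\ge2m$, then*

$$\frac{2c_0}{n^2}\,q^\delta\;\le\;\rho\;\le\;2nw\,q^\delta .$$

*In particular, fix $D$ and the subdomains, take $L=\lceil4m\log_2q\rceil+14$, and let $q$ grow. If they form the structure of an MSBN, then $\rho=O(\log\log q)$. Otherwise $\rho=\Omega(q)$.*

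Proof: For the upper bound, relay the messages of each link $ij$ of $\tau^*$ along a simple path attaining $\beta_{ij}$. Every separator on that path has size at least $\kappa_{ij}-\delta$. Each link of the communication graph lies on fewer than $n$ such paths, so Lemma 13 gives the bound.

For the lower bound, choose $i,j$ with $\kappa_{ij}-\beta_{ij}=\delta$. Let $S$ contain the agents reachable from $i$ through separators larger than $\beta_{ij}$. Then $j\notin S$. At most $n^2/4$ links leave $S$, each with a separator of size at most $\beta_{ij}$. By Lemma 15,

$$\frac{n^2}{4}\,\rho\,q^{\beta_{ij}}\ge c_0s^{\kappa_{ij}}\ge\frac{c_0}{2}\,q^{\kappa_{ij}}.$$

When $s=q-1$, the last step uses $(1-1/q)^{\kappa_{ij}}\ge1-m/q\ge1/2$. The final statement follows from Proposition 11, since $\delta$ is a nonnegative integer and $w=O(\log\log q)$. □

## 9 Conclusion

From [BC 1] exact differentiable updating of a strictly positive belief and [BC 2] a budget of one exchange of shared beliefs along a tree, we have derived the MSBN representation, and we have shown that every MSBN with positive jpd meets both commitments. Unlike the justification in [13, 14], this one holds for each individual prior and assumes nothing about the meaning or the routes of messages. Theorem 17 shows that, for variables with many states, randomization, approximation and a moderately larger budget do not remove the restrictions.

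These results can be set beside related work. Jensen and Jensen [5] argue that exact methods based on local computation cannot improve on triangulation and junction trees. Our bounds concern communication and do not require messages to be local tables. Langberg et al. [7] bound the rounds needed for sum-product queries on arbitrary networks, also by reductions from disjointness-type problems. They represent tables as lists of nonzero entries, and their general bounds are tight for bounded arity and degeneracy under a worst-case assignment of tables to players. Ours concern full tables and the given subdomains, of any size. Paskin and Guestrin [9] improve a distributed junction tree by local search, and Xiang and Alshememry [12] re-decompose a domain into a junction tree while limiting privacy loss. The completion also enlarges subdomains, and it comes with a communication guarantee against protocols that use no tree at all.

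The analysis also shows where the assumptions matter. We count point-to-point communication only, and local computation in the completion may be expensive. The lower bounds use likelihoods over whole subdomains, so restricted sensors may permit cheaper protocols. For systems that are not MSBNs, we have not determined the exact number of reals.

## Appendix: Proofs

### Proof of Lemma 3

Write the right side of the inequality as $\Psi=\Gamma_S+\Gamma_T+\Delta$, where

$$\Gamma_S=\sum_{l\in S}c(l)-c(S)+\operatorname{rank}H[T,S],\qquad\Delta=\sum_lr(l)-r(S)-r(T),$$

and $\Gamma_T$ is defined symmetrically. Note that $\Gamma_S$ depends only on the columns belonging to $S$.

We use induction on $M$, over all linear protocols with inputs of any dimension. If $M=0$, then $H$ is block diagonal and $\Psi=0$.

Otherwise let the first transmission go from $i$ to $j$, with $i\in S$ by symmetry. If it is identically zero, delete it and apply induction. If not, change the basis of the input of $i$ so that the transmitted number is an input coordinate. This changes none of the ranks. Delete the transmission, and give $j$ a new input coordinate to use in its place.

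The new protocol has $M-1$ transmissions. In its matrix $H'$, let $h'$ be the column of the old coordinate, which belongs to $i$, and $h''$ the column of the new one, which belongs to $j$. Then $H$ arises from $H'$ by *merging* these into the single column $h'+h''$, belonging to $i$. It suffices to show that merging increases $\Psi$ by at most one.

Let $H^\circ$ consist of all the other columns, and let $V_C$ be the span of those belonging to $C$. Let $g$ be the row vector with $1$ at $h'$, $-1$ at $h''$ and zero elsewhere. On row vectors, merging is a linear map whose kernel is spanned by $g$. So a submatrix containing both columns loses one unit of rank if its row space contains $g$ (restricted to its columns), and keeps its rank otherwise.

For $R\in\{S,T\}$, put $\gamma_R=1$ if $g$ lies in the row space of $H'[R,\text{all}]$, and $\gamma_R=0$ otherwise. Merging lowers $r(R)$ by $\gamma_R$ and raises no $r(l)$. Hence $\Delta$ increases by at most $\gamma_S+\gamma_T$. It remains to prove that

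$$\Gamma_S+\Gamma_T\ \text{ increases by at most }\ 1-\gamma_S-\gamma_T.\tag{3}$$

[Case $j\in T$] Append a column $v$ to $H^\circ$ and give it to an agent $l$ on side $C\in\{S,T\}$. This increases $\Gamma_C$ by the number of the following conditions that hold:

1. $v\in V_C\setminus V_l$.
2. On the rows of the opposite side, $v$ agrees with no vector of $V_C$.

The conditions exclude each other, so the increase is 0 or 1. Thus $\Gamma_S+\Gamma_T$ for $H$ exceeds its value for $H^\circ$ by at most one.

If $\gamma_T=1$, some combination of the rows of $T$ vanishes on $H^\circ$ but not on $h'$, so $h'$ meets condition 2. Likewise, if $\gamma_S=1$, then $h''$ meets condition 2. The two columns belong to opposite sides, so their contributions add. Thus $\Gamma_S+\Gamma_T$ for $H'$ exceeds its value for $H^\circ$ by at least $\gamma_S+\gamma_T$. This gives (3).

[Case $j\in S$] Here $\Gamma_T$ is unchanged, and $\operatorname{rank}H[T,S]\le\operatorname{rank}H'[T,S]-\gamma_T$. So we must show that $\sum_{l\in S}c(l)-c(S)$ increases by at most $1-\gamma_S$.

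Suppose merging leaves $c(S)$ unchanged. Then $g$ is not in the row space of $H'[\text{all},S]$, so $\gamma_S=0$. Also $c(i)$ rises by at most one and no other $c(l)$ rises, as required.

Suppose instead that $c(S)$ falls by one. Then $g$ is in that row space, so neither $h'$ nor $h''$ lies in $V_S$. Therefore $c(j)$ falls by one and $c(i)$ does not rise. The increase is at most $0\le1-\gamma_S$. □

### Proof of Lemma 10

The function $F\mapsto|\partial F|$ is the cut function of a hypergraph whose vertices are the scopes, with one hyperedge for each variable. It is symmetric and submodular. The Gomory–Hu theorem ([4], and [3] for such functions) gives, in polynomial time, a tree on the scopes with the following property. Weight each edge by $|\partial F|$, where $F$ is one side of the edge. Then, for any two scopes, the least weight on the path between them equals the minimum of $|\partial F|$ over all $F$ separating them.

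Start with each scope in its own group, and process the edges in order of nonincreasing weight. Contract an edge unless both of its current groups already contain a subdomain. No group acquires two subdomains. Every final group meets a surviving edge, and so contains one. The surviving edges therefore form a tree $\tau^*$ on the agents.

When a surviving edge $ij$ was processed, its ends were already joined to $N_i$ and $N_j$ by edges at least as heavy. It is thus a lightest edge on the path between these two scopes, and its weight is $\kappa_{ij}$.

For each variable, take the smallest subtree of $\tau^*$ containing all groups in which it occurs, and put the variable into $N_i^*$ for every $i$ on that subtree. Then $\tau^*$ is a junction tree, and $N_i^*$ contains every scope in the group of $i$. Every family lies in a scope, and hence in some $N_i^*$. A variable belongs to the separator of a link $ij$ iff it occurs in scopes on both sides, so that separator has size $\kappa_{ij}$. □

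### Proof of Proposition 11

[Sufficiency] Suppose the system is covered and has a junction tree. Take a smallest separator $Z$ on the tree path from $i$ to $j$, and let $F$ be the subdomains on the side of $i$. Then $\partial F=Z$, so $\kappa_{ij}\le|Z|\le\beta_{ij}$. Hence $\delta=0$.

[Necessity] Suppose $\delta=0$. Let $\tau$ be a spanning tree of the communication graph obtained by Kruskal's algorithm, taking larger separators first. For $t\ge1$, let $G_t$ be the graph on the agents whose links have separators of size at least $t$. Then $\tau$ contains a spanning tree of each component of $G_t$.

The links of $\tau^*$ with $\kappa_{ij}=\beta_{ij}\ge t$ form a forest, and each has both ends in one component of $G_t$. So they are no more numerous than the links of $\tau$ in $G_t$. Summing over $t$ gives the middle inequality in

$$\sum_i|N_i^*|-m=\sum_{ij\in\tau^*}\kappa_{ij}\le\sum_{ij\in\tau}|N_i\cap N_j|\le\sum_i|N_i|-m.$$

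The outer relations hold because a variable held by $p$ agents lies in at most $p-1$ separators of a tree, and in exactly $p-1$ separators of a junction tree. Since $N_i^*\supseteq N_i$, we get $N_i^*=N_i$ for all $i$. By Lemma 10, the system is covered and has a junction tree. □

### Proof of Lemma 14

Let $G$ be the graph on $\mathcal N$ that joins two variables when they share a scope. Suppose a set $Z$ meets every path of $G$ from $N_i$ to $N_j$, including one-vertex paths. Let $W$ be the set of variables reachable from $N_i\setminus Z$ in $G-Z$. Let $F$ consist of $N_i$ and all scopes meeting $W$. Then $N_j\notin F$. Scopes in $F$ lie in $W\cup Z$, and the others avoid $W$. So $\partial F\subseteq Z$, and $|Z|\ge k$.

By Menger's theorem, $G$ has $k$ vertex-disjoint paths from $N_i$ to $N_j$. Let path $t$ run from $x_t$ to $y_t$. Number the states $0,\dots,q-1$. In $\omega_a$, give state $a_t$ to all variables on path $t$, and state 0 to variables on no path.

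Call a configuration of a set of variables *good* if it is a restriction of some $\omega_a$. Each variable lies in a subdomain and each path edge lies in a scope. So a configuration of $\mathcal N$ that is good on every scope is one of the $\omega_a$.

Give each agent the likelihood 1 on good configurations of its subdomain and $\eta$ on the rest. If the system is covered, the scopes are the subdomains, and the uniform prior has the required properties.

Otherwise $s=q-1$. For each state $u<s$, put $P(x=u|\pi(x))=1/q$ if the resulting configuration of the family is good, and $\eta/q$ if not. Give the remaining probability, which is at least $1/q$, to state $q-1$. Each $\omega_a$ then has weight 1.

Consider any other configuration. If it is not good on some subdomain, it receives a factor $\eta$. If it is good on all subdomains, it does not use state $q-1$ and is not good on some family, so it receives a factor $\eta/q$. All other table entries and likelihoods are at most 1, so its weight is at most $q^m\eta$. □
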